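# One Optimal Neuron Generates an Optimal Manifold Tiling in Similarity-preserving Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-preserving networks of rectifying neurons develop localized receptive fields that tile the input manifold. The main theorem behind this observation, due to Sengupta, Tepper, Pehlevan, Genkin and Chklovskii, states that for data with a transitive symmetry some optimal representation consists of the translates of one solution of a rectified eigenvalue equation. Why should one receptive field suffice? Here, we give a short and self-contained proof. The best single neuron bounds the performance of every population, and its translates attain the bound. The argument uses no convexity, duality or Karush–Kuhn–Tucker theorem. It also describes all optimal solutions and shows that truncated cosines are globally optimal on the ring and on spheres.

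## 1 Introduction

Hippocampal place cells and orientation-selective cells of the visual cortex each respond to a small part of a stimulus space, and together they cover it. Sengupta et al. [1] proposed a normative explanation based on nonnegative similarity-preserving mapping (NSM). Their Theorem 1 says that, for symmetric data, an optimal population can be generated from one receptive field by the symmetry group. Later work reviewed this result [2], extended its convex formulation to other coding problems [3], and developed online algorithms for a related objective [4]. We know of no proof other than the original one.

That proof starts from an unknown optimal population and takes it apart [1, Secs. A.2 and A.3]. First, it restricts the problem to invariant matrices by convexity. Second, it introduces a Lagrange multiplier for each input and averages the multipliers over the group. Third, it invokes Karush–Kuhn–Tucker (KKT) conditions, derived separately with a further matrix of multipliers. Fourth, it writes an invariant optimum as a convex combination of rescaled single-orbit matrices and selects the best one.

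In this paper, we keep the single-orbit matrix of [1] but choose its generator at the outset, as the best of *all* nonnegative vectors. One chain of two inequalities then proves optimality, and its equality case gives the eigenvalue equation. The first, second and fourth steps disappear, and the third shrinks to the sign of a derivative in one variable.

The ingredients are familiar from other settings. Maximizing a quadratic form over nonnegative unit vectors is known as nonnegative principal component analysis [5], and its first-order condition as the Pareto eigenvalue, or eigenvalue complementarity, problem [6, 7]. Reducing a completely positive program with one constraint to a single vector is standard [8]. There is also a semidefinite analogue of the role of transitivity: on vertex-transitive graphs, the max-cut bound of [9] reduces to one eigenvalue. We use no result from these papers. We contribute:

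- An elementary proof of Theorem 1 of [1] at full strength.
- A description of all optimal solutions, with bounds on receptive field width for finite datasets.
- Global optimality of the ring and sphere solutions, which in [1] are shown to satisfy a necessary condition.

Sec. 2 states the objective and Sec. 3 treats a single neuron. Sec. 4 proves the theorem and then gives two consequences. The Supplementary Material concerns only those consequences.

## 2 The Similarity-preserving Objective Function

Let $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$ be the inputs, with Gramian $D_{tt'}=\mathbf x_t\cdot\mathbf x_{t'}$. Fix a similarity threshold $\alpha\in\mathbb R$ and an activity budget $\beta\ge0$, and write

$$\mathbf A=\mathbf D-\alpha\mathbf E,$$

where $\mathbf E$ is the all-ones matrix. A population of $m$ neurons is an entrywise nonnegative matrix $\mathbf Y\in\mathbb R^{m\times T}$. Its $a$-th row, written as a column vector $\mathbf y^{(a)}$, is the receptive field of neuron $a$. The matrices $\mathbf Q=\mathbf Y^\top\mathbf Y$, with $m$ arbitrary, form the completely positive cone $\mathcal{CP}^T$. The problem posed in [1] is

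$$\min_{\substack{\mathbf Q\in\mathcal{CP}^T\\ \forall t:\ Q_{tt}\le\beta}}-\operatorname{Tr}(\mathbf A\mathbf Q).\tag{NSM-1a}$$

Since $\operatorname{Tr}(\mathbf A\mathbf Y^\top\mathbf Y)=\sum_a\mathbf y^{(a)\top}\mathbf A\mathbf y^{(a)}$, each neuron contributes its own score to the objective. Neurons interact only through the constraint, which limits the squared norm of each column of $\mathbf Y$ to $\beta$. Below, $\|\cdot\|$ is the Euclidean norm and $[\cdot]_+$ is the componentwise positive part.

## 3 A Single-neuron Bound

Let $\mathbf u$ maximize $\mathbf w^\top\mathbf A\mathbf w$ over the compact set $\{\mathbf w\ge0,\ \|\mathbf w\|\le1\}$, and put $\lambda=\mathbf u^\top\mathbf A\mathbf u$. The set contains $\mathbf 0$, so $\lambda\ge0$.

**Proposition 1.** *Every $\mathbf w\ge0$ satisfies*

$$\mathbf w^\top\mathbf A\mathbf w\le\lambda\|\mathbf w\|^2,\tag{1}$$

*and equality implies $[\mathbf A\mathbf w]_+=\lambda\mathbf w$.*

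*Proof.* Eq. (1) is the definition of $\lambda$, rescaled. If equality holds at $\mathbf w$, then $\mathbf w$ maximizes $\mathbf w^\top\mathbf A\mathbf w-\lambda\|\mathbf w\|^2$ over nonnegative vectors. The partial derivative $2\big((\mathbf A\mathbf w)_t-\lambda w_t\big)$ is therefore zero if $w_t>0$, and at most zero if $w_t=0$. As $\lambda\ge0$, both cases give $[(\mathbf A\mathbf w)_t]_+=\lambda w_t$. $\square$

Intuitively, $\lambda$ is the highest score that a neuron can earn per unit of activity. We now show that symmetry allows the whole budget to be spent at this rate.

## 4 Solution for Symmetric Manifolds via the Single-neuron Bound

Let $G$ be a group of permutations of $\{1,\dots,T\}$ with $D_{g(t)g(t')}=D_{tt'}$ for all $g\in G$. It acts on vectors by $(g\mathbf w)_t=w_{g(t)}$, where we compose permutations from left to right so that $g(h\mathbf w)=(gh)\mathbf w$. The action preserves nonnegativity, $\|\mathbf w\|$ and $\mathbf w^\top\mathbf A\mathbf w$.

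**Theorem 1** (Sengupta et al. [1])**.** *Suppose that $G$ is transitive. Then Problem (NSM-1a) has an optimal solution $\mathbf Q=\mathbf Y^\top\mathbf Y$, with $\mathbf Y\in\mathbb R^{m\times T}$ nonnegative, for which the following hold.*

*(i) All rows solve the same rectified eigenvalue equation,*

$$[(\mathbf D-\alpha\mathbf E)\mathbf y^{(a)}]_+=\lambda\mathbf y^{(a)},\qquad a=1,\dots,m.\tag{2}$$

*(ii) There is a vector $\mathbf v\ge0$, with stabilizer $H=\{h\in G\mid h\mathbf v=\mathbf v\}$, such that $m=|G/H|$ and*

$$\mathbf Y^\top=\tfrac1{\sqrt m}\,[\,g_1\mathbf v\ \ g_2\mathbf v\ \cdots\ g_m\mathbf v\,],\tag{3}$$

*where $g_1=\mathrm{id},g_2,\dots,g_m$ represent the left cosets of $H$.*

In [1], the symbol $\mathbf y^{(1)}$ denotes both the first row and the generator $\mathbf v$. The two differ by the factor $\sqrt m$, which affects neither the stabilizer nor Eq. (2).

*Proof.* Take $\mathbf v=\sqrt{\beta T}\,\mathbf u$ and define $\mathbf Y$ by Eq. (3), so that (ii) holds.

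The vectors $g_a\mathbf v$ list the orbit of $\mathbf v$ without repetition. Each $g\in G$ permutes this orbit, so columns $t$ and $g(t)$ of $\mathbf Y$ have the same entries up to order. By transitivity, all $T$ columns have the same squared norm. These squared norms add up to $\|\mathbf v\|^2\le\beta T$, so $\mathbf Y^\top\mathbf Y$ is feasible.

For any feasible $\mathbf Z^\top\mathbf Z$, where $\mathbf Z\ge0$ has rows $\mathbf z^{(a)}$, Eq. (1) gives

$$\operatorname{Tr}(\mathbf A\mathbf Z^\top\mathbf Z)=\sum_a\mathbf z^{(a)\top}\mathbf A\mathbf z^{(a)}\ \le\ \lambda\sum_a\|\mathbf z^{(a)}\|^2\ \le\ \lambda\beta T.\tag{4}$$

For $\mathbf Z=\mathbf Y$, each of the $m$ terms of the first sum equals $\mathbf v^\top\mathbf A\mathbf v/m=\lambda\beta T/m$, so equality holds throughout. Hence $\mathbf Y^\top\mathbf Y$ is optimal, and every row of $\mathbf Y$ attains equality in Eq. (1). Proposition 1 gives (i). $\square$

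The proof covers every $\alpha$ and every $\beta\ge0$, including the degenerate case $\lambda=0$. It uses only that $\mathbf A$ is symmetric and $G$-invariant, so it applies to any such similarity kernel.

### 4.1 Localization in Every Optimal Solution

Eq. (4) yields more than the theorem asks for. The optimal value of Problem (NSM-1a) is $-\lambda\beta T$, and a feasible population is optimal exactly when both inequalities are tight. Therefore, Eq. (2) holds for every neuron of *every* optimal population, symmetric or not. When $\lambda>0$, a population is optimal if and only if $Q_{tt}=\beta$ for all $t$ and each nonzero row, once normalized, solves the single-neuron problem of Sec. 3.

This determines the shape of the receptive fields. Transitivity forces all inputs to have the same norm, which we take to be one.

**Corollary 1.** *Let $G$ be transitive, $\|\mathbf x_t\|=1$, $0<\alpha<1$ and $\beta>0$. In any optimal population, each nonzero receptive field has the form*

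$$y_t=C\,[\mathbf e\cdot\mathbf x_t-\cos\psi]_+,\qquad \alpha\le\cos\psi<\sqrt\alpha,\tag{5}$$

*where $C>0$, the unit vector $\mathbf e$ and the angle $\psi$ may depend on the neuron. The supports of these fields cover the dataset.*

Thus each neuron responds within a spherical cap of angular radius at most $\arccos\alpha$, already for finite $T$. The proof rewrites Eq. (2) in terms of the centroid of the receptive field (Supplementary Material, Sec. A.1).

### 4.2 Global Optimality on the Ring and on Spheres in the Continuum Limit

Let the inputs fill the unit sphere $S^{n-1}$, $n\ge2$, with uniform probability measure $\sigma$. The score of a receptive field $w\in L^2(\sigma)$ is

$$q(w)=\iint(\mathbf x\cdot\mathbf x'-\alpha)\,w(\mathbf x)\,w(\mathbf x')\,d\sigma(\mathbf x)\,d\sigma(\mathbf x').$$

A population is a jointly measurable family $u_\phi(\mathbf x)\ge0$, indexed by a $\sigma$-finite measure space with measure $\mathfrak m$, such that $\int u_\phi(\mathbf x)^2\,d\mathfrak m(\phi)\le1$ for almost every $\mathbf x$. It is optimal if it maximizes $\int q(u_\phi)\,d\mathfrak m(\phi)$ among all populations.

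Truncated cosines, known from the ring model of orientation tuning [10], were shown in [1] to satisfy the necessary optimality condition for $n=2,3$. The single-neuron bound shows that they are optimal.

**Proposition 2.** *Let $0<\alpha<1$, and let $\xi$ be a coordinate of $\mathbf x$. Exactly one $\tau\in(0,1)$ satisfies*

$$\alpha=\tau\,r(\tau),\qquad r(\tau)=\frac{\int\xi\,[\xi-\tau]_+\,d\sigma}{\int[\xi-\tau]_+\,d\sigma}.\tag{6}$$

*The fields $u_{\mathbf e}(\mathbf x)=C[\mathbf e\cdot\mathbf x-\tau]_+$, normalized in $L^2(\sigma)$ and indexed by $\mathbf e\in S^{n-1}$ with $\mathfrak m=\sigma$, form an optimal population. In any optimal population, almost every field is a nonnegative multiple of some $u_{\mathbf e}$.*

The proof is in the Supplementary Material, Sec. A.2. With $\tau=\cos\psi$, Eq. (6) recovers the self-consistency conditions of [1]:

$$\alpha=\frac{\cos\psi\,(2\psi-\sin2\psi)}{4(\sin\psi-\psi\cos\psi)}\quad(n=2),\qquad\qquad\alpha=\tfrac13\cos\psi\,(2+\cos\psi)\quad(n=3).$$

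## 5 Discussion

We have derived the manifold-tiling theorem from two facts. No population earns more per unit of activity than the best single neuron, and transitivity spreads the translates of that neuron evenly over the inputs. The eigenvalue $\lambda$, an undetermined multiplier in [1], is this best rate. This also singles out, among the many solutions of the rectified eigenvalue equation, those that are optimal.

Symmetry is needed only to attain the bound. Eq. (4) holds for arbitrary data, where it limits how far a given population can be from optimal. The reduction does not by itself provide an efficient algorithm, since the single-neuron problem for a general symmetric matrix includes testing copositivity [7]. It also relies on the objective being a sum over neurons, and so does not extend directly to NSM objectives with a quartic term.

---

# Supplementary Material

## A Derivations of the Consequences

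### A.1 Proof of Corollary 1

Applying Eq. (1) to a coordinate vector gives $\lambda\ge1-\alpha>0$. Equality in Eq. (4) then forces $Q_{tt}=\beta>0$ for every $t$, so the supports cover the dataset.

Let $\mathbf y$ be a nonzero row. Define its mass $s=\sum_ty_t>0$ and its centroid $\mathbf c=s^{-1}\sum_ty_t\mathbf x_t$, so that $\|\mathbf c\|\le1$ and $(\mathbf A\mathbf y)_t=s(\mathbf c\cdot\mathbf x_t-\alpha)$. Equality in Eq. (1) and the eigenvalue equation (2) become

$$s^2\big(\|\mathbf c\|^2-\alpha\big)=\lambda\|\mathbf y\|^2>0,\qquad y_t=\frac s\lambda\,[\mathbf c\cdot\mathbf x_t-\alpha]_+.\tag{7}$$

Hence $\sqrt\alpha<\|\mathbf c\|\le1$. Eq. (5) follows with $\mathbf e=\mathbf c/\|\mathbf c\|$, $\cos\psi=\alpha/\|\mathbf c\|$ and $C=s\|\mathbf c\|/\lambda$. $\square$

### A.2 Proof of Proposition 2

*The single-neuron bound.* The functional $q(w)=\|\int\mathbf x\,w\,d\sigma\|^2-\alpha(\int w\,d\sigma)^2$ is weakly continuous on $L^2(\sigma)$. It therefore attains a maximum $\mu$ on the weakly compact set $\{w\ge0,\ \|w\|_{L^2}\le1\}$. The indicator of a small cap shows that $\mu>0$. By scaling,

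$$q(w)\le\mu\|w\|_{L^2}^2\qquad\text{for all }w\ge0,\tag{8}$$

with equality for some $w\ne0$.

*The equality cases.* Let $w\ge0$ be nonzero and attain equality, and let $K$ be the integral operator with kernel $\mathbf x\cdot\mathbf x'-\alpha$. Apply Eq. (8) to $w+\varepsilon h$ for arbitrary $h\ge0$ in $L^2(\sigma)$. The terms of first order in $\varepsilon>0$ give $\mu w-Kw\ge0$ almost everywhere. Since $\int(\mu w-Kw)\,w\,d\sigma=0$, we have $Kw=\mu w$ almost everywhere on $\{w>0\}$. Thus $[Kw]_+=\mu w$.

Eq. (7), with integrals in place of sums and $\mu$ in place of $\lambda$, now shows that $w$ is a positive multiple of $[\mathbf e\cdot\mathbf x-\tau]_+$. Here $\mathbf c$ is the centroid of $w$, $\mathbf e=\mathbf c/\|\mathbf c\|$ and $\tau=\alpha/\|\mathbf c\|\in(0,1)$. By rotation invariance of $\sigma$, we have $\|\mathbf c\|=\mathbf e\cdot\mathbf c=r(\tau)$, so $\tau$ solves Eq. (6).

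*Uniqueness of the width.* Let $0<\tau<\tau'<1$. Draw $\xi,\xi'$ independently from the distribution of the coordinate under the probability measure proportional to $[\xi-\tau]_+\,d\sigma$. The function $f(\xi)=[\xi-\tau']_+/(\xi-\tau)$ is nondecreasing for $\xi>\tau$, so

$$r(\tau')-r(\tau)=\frac{\mathbb E[\xi f(\xi)]}{\mathbb E f(\xi)}-\mathbb E\xi=\frac{\mathbb E\big[(\xi-\xi')(f(\xi)-f(\xi'))\big]}{2\,\mathbb Ef(\xi)}\ge0.$$

As $r>0$, the product $\tau r(\tau)$ is strictly increasing, and Eq. (6) has only one solution. A nonzero equality case exists and $q$ is rotation invariant, so the equality cases of Eq. (8) are exactly the nonnegative multiples of the fields $u_{\mathbf e}$.

*Populations.* By Eq. (8) and Tonelli's theorem, every population satisfies

$$\int q(u_\phi)\,d\mathfrak m(\phi)\ \le\ \mu\int\|u_\phi\|_{L^2}^2\,d\mathfrak m(\phi)\ \le\ \mu.$$

The family $(u_{\mathbf e})$ is feasible, because $u_{\mathbf e}(\mathbf x)=u_{\mathbf x}(\mathbf e)$ gives $\int u_{\mathbf e}(\mathbf x)^2\,d\sigma(\mathbf e)=1$. Its total score is $\mu$, so it is optimal. Any other optimal population must attain equality in Eq. (8) for almost every $\phi$, which proves the last claim. $\square$
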